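# A Short Proof of the Stabilizability Criterion for Stalled Chaos Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stalled Predictive Feedback Control alternates controlled and uncontrolled iterations of a differentiable map. Bick, Kolodziejski, and Timme showed that it stabilizes every periodic orbit that is *locally stabilizable*, a condition consisting of one linear inequality per eigenvalue and a sign constraint. We derive this criterion, in every dimension and together with its counterpart for unstalled control, directly from the limit $(1+z/m)^m\to e^z$. The argument needs no auxiliary lemma and gives explicit parameters with at most one uncontrolled step per cycle. Separately, we determine which planar saddles with nonzero eigenvalues can be stabilized with a control parameter in $(-1,1)$. This corrects a corollary that accompanied the original criterion.

> Pausing a feedback controller at regular intervals can stabilize periodic orbits that uninterrupted feedback leaves unstable. The effect becomes easy to analyze when a fixed total amount of control is spread over many weak steps. Near the orbit, these steps combine into an exponential, and the known condition for stabilizability says that this exponential, followed by at most one free step, is stable.

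## I. Introduction

Since the work of Ott, Grebogi, and Yorke [1], many feedback schemes have been designed to stabilize periodic orbits of chaotic systems. Predictive Feedback Control (PFC) [2, 3] uses the difference between the present state and the state one period ahead. It is a special case of the transformation with which Schmelcher and Diakonos [4] detect periodic orbits.

Bick, Kolodziejski, and Timme [5, 6] studied Stalled Predictive Feedback Control (SPFC), in which $m$ controlled steps are followed by $n$ uncontrolled ones. Their main theoretical result [6, Proposition III.5] gives sufficient conditions on the eigenvalues of an orbit for stabilization with and without stalling. Their proof replaces $n/(m+n)$ by a real parameter and examines level curves in the resulting parameter plane.

In this article we prove the same result by giving each controlled step the strength $t/m$, for a suitable constant $t$, and letting $m$ grow. One line of computation then yields both conditions.

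Section II fixes the definitions, and Section III contains the theorem and its complete proof. Section IV is not needed for that proof. It treats the planar corollary stated in [6], which holds for an unrestricted control parameter but can fail in the range $(-1,1)$, and it compares our arguments with earlier work.

## II. Preliminaries

Let $f:\mathbb R^N\to\mathbb R^N$ be differentiable, let $f_p=f^{\circ p}$ be its $p$th iterate, and let $x^*$ be a fixed point of $f_p$. As in [6], we also call $x^*$ a periodic orbit. Write $J=\mathrm df_p|_{x^*}$, and assume that its eigenvalues $\lambda=(\lambda_1,\dots,\lambda_N)$ are nonzero. The spectral radius is denoted by $\varrho$.

### A. Predictive Feedback Control with and without stalling

For a control parameter $\mu$ and integers $m,n\ge0$, put
$$
g_{\mu,p}=\mathrm{id}+\mu(f_p-\mathrm{id}),\qquad
h^{(m,n)}_{\mu,p}=(f_p)^{\circ n}\circ(g_{\mu,p})^{\circ m}.
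$$
Both maps fix $x^*$.

**Definition II.1.** The orbit $x^*$ is *PFC-stabilizable* if $\varrho(\mathrm dg_{\mu,p}|_{x^*})<1$ for some $\mu\in(-1,1)$. It is *SPFC-stabilizable* if $\varrho(\mathrm dh^{(m,n)}_{\mu,p}|_{x^*})<1$ for some $\mu\in(-1,1)$ and some integers $m,n\ge0$.

### B. The domain of stability

**Definition II.2.** The *domain of stability* $C_\lambda$ is the set of unit vectors $(a,b)\in\mathbb R^2$ such that
$$
a\ln|\lambda_j|+b\,(\operatorname{Re}\lambda_j-1)<0\qquad\text{for } j=1,\dots,N. \tag{1}
$$
The orbit is *locally stabilizable* if $C_\lambda$ contains a vector with $a\ge0$.

Unit vectors are identified with angles, so that $\frac\pi2$ and $\frac{3\pi}2$ stand for $(0,1)$ and $(0,-1)$.

This is Definitions III.1 and III.4 of [6] written in coordinates. There the coefficients in (1) are introduced as the gradient at the origin of $L_w(\alpha,\mu)=|w|^\alpha|1+\mu(w-1)|^{1-\alpha}$, with $w=\lambda_j$. Restricting $L_w$ to the two axes shows that this gradient is $(\ln|w|,\operatorname{Re}w-1)$. Our proofs do not use $L_w$.

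## III. Stability under Stalled Control

### A. Eigenvalues of the controlled map

By the chain rule, $\mathrm dh^{(m,n)}_{\mu,p}|_{x^*}=J^n(\mathrm{id}+\mu(J-\mathrm{id}))^m$. This is a polynomial in $J$, so its eigenvalues are
$$
\Lambda_j=\lambda_j^{\,n}\bigl(1+\mu(\lambda_j-1)\bigr)^m,\qquad j=1,\dots,N. \tag{2}
$$

### B. The criterion for stabilizability

**Theorem III.1** (Bick, Kolodziejski, and Timme). *Let $f:\mathbb R^N\to\mathbb R^N$ be differentiable, and let $x^*$ be a fixed point of $f_p$ with nonzero eigenvalues $\lambda$. If $x^*$ is locally stabilizable, then it is SPFC-stabilizable. If $C_\lambda$ contains $\frac\pi2$ or $\frac{3\pi}2$, then it is PFC-stabilizable.*

*Proof.* Take $(a,b)\in C_\lambda$ with $a\ge0$. A positive multiple of this vector has the form $(n,t)$ with $n\in\{0,1\}$, and it still satisfies (1). Set $\mu=t/m$ in (2). As $m\to\infty$,
$$
|\Lambda_j|=|\lambda_j|^n\left|1+\frac{t(\lambda_j-1)}m\right|^m
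\longrightarrow\ \exp\bigl(n\ln|\lambda_j|+t(\operatorname{Re}\lambda_j-1)\bigr)<1 .
$$
Hence, for large $m$, we have $|\mu|<1$ and $|\Lambda_j|<1$ for $j=1,\dots,N$. This is the first assertion.

For the second, take $a=0$. Then $n=0$, so $|\Lambda_j|<1$ says that the eigenvalues $1+\mu(\lambda_j-1)$ of $\mathrm dg_{\mu,p}|_{x^*}$ have modulus less than one. ∎

The statement in [6] assumes in addition that $f$ is chaotic with a hyperbolic attractor, that $J$ is diagonalizable, and that $J-\mathrm{id}$ is nonsingular. None of these hypotheses was used.

**Remark III.2** (Explicit parameters). With $(n,t)$ as in the proof, put
$$
\delta=-\max_j\bigl(n\ln|\lambda_j|+t(\operatorname{Re}\lambda_j-1)\bigr)>0,\qquad K=\max_j|\lambda_j-1| .
$$
Apply $|1+z|^2=1+2\operatorname{Re}z+|z|^2\le\exp(2\operatorname{Re}z+|z|^2)$ to $z=t(\lambda_j-1)/m$. This gives $|\Lambda_j|\le\exp\bigl(-\delta+t^2K^2/(2m)\bigr)$. Thus every integer
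$$
m>\max\Bigl\{|t|,\ \frac{t^2K^2}{2\delta}\Bigr\}
$$
stabilizes $x^*$ with $\mu=t/m\in(-1,1)$.

**Remark III.3** (Zero eigenvalues). The proposition in [6] assumes that $J$ is nonsingular, but that paper also assigns a domain of stability to the eigenvalue $0$. It consists of $(0,1)$ and the unit vectors with $a>0$. Our proof covers this convention too. For $\lambda_j=0$, the limit of $|\Lambda_j|$ is $0$ if $n=1$, and it is $e^{-t}<1$ if $n=0$ and $t>0$.

### C. A geometric interpretation

The map $g_{\mu,p}$ is one Euler step of length $\mu$ for the equation $\dot x=f_p(x)-x$; see [7]. So $m$ steps of length $t/m$ approximate its evolution over time $t$, and the Jacobian of the whole control cycle tends to $J^ne^{t(J-\mathrm{id})}$. Local stabilizability says exactly that this matrix has spectral radius less than one for some $n\in\{0,1\}$ and $t\in\mathbb R$.

For example, suppose that all eigenvalues are real, positive, and different from one. Since $\ln w<w-1$ for such numbers $w$, the vector $(n,t)=(1,-1)$ satisfies (1). Such an orbit is therefore SPFC-stabilizable in any dimension: one follows the flow backward for unit time and then applies $f_p$ once.

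## IV. Stabilizability for Planar Maps

Corollary III.6 of [6] concerns a planar *chaotic map*, that is, a differentiable map of $\mathbb R^2$ with a chaotic attractor in which unstable periodic orbits are dense. It assumes that every periodic orbit is a saddle whose eigenvalues $s,u$ satisfy
$$
s\ln|u|\ne u\ln|s|, \tag{3}
$$
and it concludes that all periodic orbits are SPFC-stabilizable.

Whether this is true depends on the range of $\mu$. In [6], the control scheme is defined for all real $\mu$, whereas stabilizability requires $\mu\in(-1,1)$. We settle both cases.

### A. Saddles

**Proposition IV.1.** *Let $N=2$, and let $x^*$ have real eigenvalues $s,u$ with $0<|s|<1<|u|$.*

1. *There are $\mu\in\mathbb R$ and $n\ge0$ with $\varrho(\mathrm dh^{(1,n)}_{\mu,p}|_{x^*})<1$.*
2. *The orbit fails to be SPFC-stabilizable with $\mu\in(-1,1)$ if and only if*
$$
1<u<2,\qquad s<0,\qquad \ln|s|\,\ln(2-u)\le\ln u\,\ln(2-s). \tag{4}
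$$

*Proof.* Take $m=1$ and $\mu=1/(1-u)$. By (2), the eigenvalue belonging to $u$ vanishes, and the one belonging to $s$ tends to zero as $n\to\infty$. This proves the first assertion.

This value of $\mu$ lies in $(-1,1)$ if $u<-1$ or $u>2$. For $u=2$ it equals $-1$, and by continuity a slightly larger value works with the same $m,n$. If $u$ and $s$ are both positive, the example in Section III C applies.

It remains to consider $1<u<2$ and $s<0$. If $\mu\ge0$ or $m=0$, the eigenvalue belonging to $u$ is at least one. So let $\mu=-r$ with $0<r<1$, and let $m\ge1$. Taking logarithms in (2), we find that both eigenvalues have modulus less than one exactly when
$$
A(r):=\frac{\ln(1+r(1-s))}{-\ln|s|}\ <\ \frac nm\ <\ \frac{-\ln(1-r(u-1))}{\ln u}=:B(r).
$$
Since $A(r)>0$, suitable $m,n$ exist exactly when $B(r)>A(r)$.

The function $B-A$ is continuous and convex on $[0,1]$, and it vanishes at $0$. It is therefore positive somewhere in $(0,1)$ if and only if $B(1)>A(1)$. This is the negation of the last inequality in (4). ∎

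For unrestricted $\mu$, the corollary of [6] thus holds even without (3). For $\mu\in(-1,1)$, it holds once (3) is replaced by the requirement that no orbit satisfies (4).

### B. A chaotic map with an exceptional saddle

The following example shows that the correction is needed. Its construction imitates the classical conjugacy between the tent map and the logistic map.

**Proposition IV.2.** *There is a chaotic $C^1$ map of $\mathbb R^2$ whose periodic orbits are all saddles satisfying (3), and which has a fixed point that is not SPFC-stabilizable with $\mu\in(-1,1)$.*

*Proof.* Let $T:\mathbb R\to[-1,1]$ be the odd, $2$-periodic, piecewise linear map whose graph over $[0,1]$ joins the points
$$
(0,0),\quad(\tfrac45,1),\quad(\tfrac9{10},-1),\quad(1,0).
$$
Its slopes are $\frac54$, $-20$, and $10$. It sends integers to $0$ and corners to $\pm1$, and no corner is an integer. The map $\phi(\theta)=\theta-\sin(2\pi\theta)/(2\pi)$ is a homeomorphism of $\mathbb R$ that fixes the integers. Define
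$$
q=\phi\circ T\circ\phi^{-1},\qquad f(x,y)=\bigl(q(x),-\tfrac9{10}y\bigr).
$$

*Smoothness.* If $\theta$ is neither an integer nor a corner, then
$$
q'(\phi(\theta))=T'(\theta)\,\frac{1-\cos 2\pi T(\theta)}{1-\cos2\pi\theta}. \tag{5}
$$
The right side tends to $0$ at a corner and to $T'(k)^3$ at an integer $k$. By the mean value theorem, $q$ is $C^1$, and $q'(0)=\frac{125}{64}$.

*Chaos.* The segment $[-1,1]\times\{0\}$ attracts every trajectory of $f$. Let $I\subset[-1,1]$ be a closed interval of positive length. The map $T$ stretches intervals without corners by a factor of at least $\frac54$, so some iterate of $I$ contains a corner. Two steps later, the image is an interval of positive length containing $0$. Its iterates grow until they contain $[0,\frac45]$ or $[-\frac45,0]$, and after two more steps they equal $[-1,1]$.

Thus $T^{\circ k}(I)=[-1,1]\supset I$ for all large $k$, and $I$ contains a periodic point by the intermediate value theorem. So $f$ is topologically mixing on the segment and has dense periodic points there.

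*Eigenvalues.* A point of period $p$ has the form $(\phi(\theta),0)$ with $T^{\circ p}(\theta)=\theta$, and one of its eigenvalues is $s=(-\frac9{10})^p$. If $\theta\ne0$, its orbit avoids integers and corners, because these eventually map to $0$. The quotients in (5) then cancel along the orbit, so the other eigenvalue $u$ is a product of slopes of $T$. The same is true at the origin.

Hence every periodic orbit is a saddle, and $|u|$ is a product of integer powers of $2$ and $5$. Since $s$ and $u$ are nonzero rationals, equality in (3) would give $|u|^k=|s|^l$ for nonzero integers $k,l$. This is impossible, as the prime $3$ occurs only on the right.

*The exceptional point.* At the origin, $u=\frac{125}{64}\in(1,2)$ and $s=-\frac9{10}$. Moreover,
$$
\ln|s|\,\ln(2-u)=\ln\tfrac{10}9\,\ln\tfrac{64}3<\tfrac19\cdot4<\tfrac12\cdot1<\ln\tfrac{125}{64}\,\ln\tfrac{29}{10}=\ln u\,\ln(2-s).
$$
So (4) holds, and Proposition IV.1 completes the proof. ∎

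### C. Relation to earlier results

Theorem III.1, condition (1), and formula (2) are taken from [6], which contains the only earlier proof of the theorem that we know. That proof describes each level set $L_{\lambda_j}=1$ as a curve near the origin, places a tangent disc on its stable side, and intersects these discs [6, Lemma III.2]. One must then choose $\alpha$ rational to recover the integers $m,n$. The substitution $\mu=t/m$ expresses the same first-order effect, but it works with integers throughout and needs neither the interpolating functions nor their geometry.

Alternating controlled and free steps goes back at least to Schuster and Stemmler [8]. The unstalled half of Theorem III.1 is essentially the small-step observation of Schmelcher and Diakonos [4]. The view of their transformation as a discretized flow appears in Pingel *et al.* [7].

The choice $\mu=1/(1-u)$ in Proposition IV.1 is the familiar device of cancelling the unstable eigenvalue. It is discussed in [6, Section III C], and Polyak [3] and Dmitrishin, Iacob, and Stokolos [9] use versions of it for other predictive schemes.

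## V. Discussion

The left side of each inequality defining local stabilizability is, after scaling, the logarithm of the modulus of an eigenvalue of $J^ne^{t(J-\mathrm{id})}$. This matrix is a limit of Jacobians of admissible control cycles, which is why the criterion follows at once. The proof also shows that every locally stabilizable orbit can be stabilized with arbitrarily small $|\mu|$ and at most one uncontrolled step per cycle.

These statements concern the existence of stabilizing parameters. A large $m$ makes each control cycle long, so the parameters found here need not give the fastest convergence per evaluation of $f_p$. For that question, and for adaptive tuning, we refer to [5, 6].

## References

[1] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," Phys. Rev. Lett. **64**, 1196 (1990).

[2] M. de Sousa Vieira and A. J. Lichtenberg, "Controlling chaos using nonlinear feedback with delay," Phys. Rev. E **54**, 1200 (1996).

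[3] B. T. Polyak, "Stabilizing chaos with predictive control," Autom. Remote Control **66**, 1791 (2005).

[4] P. Schmelcher and F. K. Diakonos, "Detecting unstable periodic orbits of chaotic dynamical systems," Phys. Rev. Lett. **78**, 4733 (1997).

[5] C. Bick, C. Kolodziejski, and M. Timme, "Stalling chaos control accelerates convergence," New J. Phys. **15**, 063038 (2013).

[6] C. Bick, C. Kolodziejski, and M. Timme, "Controlling chaos faster," Chaos **24**, 033138 (2014); arXiv:1402.4763. All statements and numbers quoted here refer to the arXiv version.

[7] D. Pingel, P. Schmelcher, F. K. Diakonos, and O. Biham, "Theory and applications of the systematic detection of unstable periodic orbits in dynamical systems," Phys. Rev. E **62**, 2119 (2000); arXiv:nlin/0006011.

[8] H. G. Schuster and M. B. Stemmler, "Control of chaos by oscillating feedback," Phys. Rev. E **56**, 6410 (1997).

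[9] D. Dmitrishin, I. E. Iacob, and A. Stokolos, "Average predictive control for nonlinear discrete dynamical systems," arXiv:1906.02925 (2019).
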